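# RE-WEIGHTED NADARAYA-WATSON ESTIMATION UNDER STRONG MIXING AND THE DIFFERENTIATION OF INTEGRALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers stationary sequences without ties whose strong mixing coefficients $\alpha(k)$ are summable. For any countable family of kernels, the independent-data central limit theorem holds at almost every point throughout a class of mixing rates if and only if the kernels differentiate the integrals of a matching class of functions. Exact thresholds are then obtained for the re-weighted Nadaraya-Watson estimator of conditional density, when the joint density is bounded and almost everywhere continuous. They concern asymptotic normality at almost every point for all admissible windows at once. With two freely varying bandwidths, $\sum\alpha(k)\log k<\infty$ is sufficient, and is sharp among regular rates. If the window may also be slanted, even $m$-dependence is insufficient. For slanted windows and uniformly bounded pair densities, $\alpha(k)=O(k^{-\lambda})$ is sufficient exactly when $\lambda>4/3$. The main tool extends the covariance inequality of Delyon and Viennet from absolute regularity to strong mixing.

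**Keywords** re-weighted Nadaraya-Watson estimation; conditional density; strong mixing; bandwidth condition; differentiation of integrals

**2000 Mathematics Subject Classification** 62G07; 60F05; 42B25

## 1 Introduction

The re-weighted Nadaraya-Watson (RNW) method of Hall, Wolff and Yao (1999) combines nonnegative weights with the bias of a local linear fit. Cai (2001) used it for regression, and De Gooijer and Zerom (2003) for conditional density. Wang and Xiong (2017) repaired a step in the earlier proofs and allowed different bandwidths in the two directions. In all these works the data are dependent, yet the limit law is that of an independent sample. This effect, studied by Robinson (1983), is known as whitening by windowing (Hart (1996)). It is what justifies the usual standard errors.

However, the known conditions for it are only sufficient. Wang and Xiong (2017) assume $\alpha(k)=O(k^{-\lambda})$ with $\lambda>3$, a condition linking $\alpha$ to the bandwidths, and bounded densities for pairs of observations, which they regard as technical. For density estimation, Bosq, Merlevède and Peligrad (1999) and El Machkouri (2011) need less mixing. The latter assumes $\sum k\alpha(k)<\infty$ and allows all bandwidths, but still requires regular pair densities. Summable coefficients are known to control integrated variances, see Viennet (1997) for absolute regularity and Rio (2017, Chapter 1) for strong mixing. What property of the windows produces the whitening, and does a second bandwidth have a cost?

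In this paper we answer these questions at almost every point. The contributions are threefold.

First, we show that whitening is equivalent to the differentiation of integrals, under the correspondence
$$\sum_{k>t}\alpha(k)\quad\longleftrightarrow\quad\int(|\varphi|-t)_+\,d\mu , \tag{1.1}$$
where $\mu$ is the marginal law. Differentiation theorems are familiar in the theory of consistency (Devroye (1981), Cérou and Guyader (2006)). Here they determine the mixing rate needed for the limit law.

Second, we find the thresholds for the RNW estimator. A freely varying second bandwidth costs exactly one logarithm, and no pair density is needed. For slanted windows the assumption on pair densities cannot be dropped, and with it the critical exponent is $4/3$.

Third, we prove that the weighted covariance inequality of Delyon (1990) and Viennet (1997), in its quadratic form, holds under strong mixing.

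Section 2 defines the estimator and general kernel systems. Section 3 states the results and Section 4 proves them. Four classical theorems are quoted in the Appendix.

## 2 Model and RNW Estimator

### 2.1 Model

Let $\{Z_i,\ i\in\mathbb Z\}$ be strictly stationary with marginal law $\mu$, and write $\mu(\varphi)=\int\varphi\,d\mu$. Put
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|,\qquad \alpha(k)=\alpha\big(\sigma(Z_i,i\le0),\sigma(Z_i,i\ge k)\big).$$
For the RNW estimator, $Z_i=(X_i,Y_i)\in\mathbb R^2$ has density $f(\cdot,\cdot)$ and $X_i$ has density $g$. The target is $f(y|x)=f(x,y)/g(x)$. The area of a plane set $B$ is denoted by $|B|$.

### 2.2 RNW estimator

A deterministic sequence $(h,b,s)=(h_n,b_n,s_n)$ is *admissible* if $0<h_n\to0$, $0<b_n\to0$, $nh_nb_n\to\infty$ and $s_n$ is bounded. Let
$$u_i=(X_i-x)/h,\qquad v_i=u_iK(u_i),\qquad \Lambda_i=b^{-1}\Lambda\big(\{Y_i-y-s(X_i-x)\}/b\big).$$
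Let $p_i>0$ maximize $\sum_{i=1}^n\log p_i$ subject to $\sum p_i=1$ and $\sum p_iv_i=0$. The RNW estimator is
$$\widehat f(y|x)=\frac{\sum_{i=1}^np_iK(u_i)\Lambda_i}{\sum_{i=1}^np_iK(u_i)}, \tag{2.1}$$
and is set to zero when undefined.

For $s=0$ this is the estimator of Wang and Xiong (2017). A slope $s\ne0$ removes a local trend from the responses, in the spirit of Hyndman, Bashtannyk and Grunwald (1996). The window at $z=(x,y)$ is the parallelogram $B_1$, where
$$B_t=B_t(z;h,b,s)=\{(u,v):|u-x|\le th,\ |v-y-s(u-x)|\le tb\}.$$

We center the estimator at its population version. Let $\eta_n$ be the root of $E[v_1/(1+\eta v_1)]=0$ with $|\eta|\le1/(2\|K\|_\infty)$. Lemma 4.3 shows that it exists for large $n$ at almost every $x$ with $g(x)>0$. Put
$$K_n(u)=\frac{K(u)}{1+\eta_nuK(u)},\qquad f_n(y|x)=\frac{E[K_n(u_1)\Lambda_1]}{EK_n(u_1)}. \tag{2.2}$$
Write $\Delta_{ij}=\int u^iK^j(u)du$ and $\nabla_{ij}=\int u^i\Lambda^j(u)du$. At such $x$, suppose that $f(y|x)$ is twice continuously differentiable near $(x,y)$. Since $E[u_1K_n(u_1)]=0$, Taylor's formula gives the usual bias
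$$f_n(y|x)-f(y|x)=\tfrac12h^2\Delta_{21}(\partial_x+s\partial_y)^2f(y|x)+\tfrac12b^2\nabla_{21}\partial_y^2f(y|x)+o(h^2+b^2). \tag{2.3}$$

### 2.3 Kernel systems

Let $\mu$ be a nonatomic probability on a complete separable metric space $S$. A *kernel system* assigns to each $z\in S$ a family $\Psi(z)$ of Borel functions $\psi:S\to[-1,1]$ with $\mu(\psi^2)>0$. The *radius* of $\psi\in\Psi(z)$ is $\sup\{\operatorname{dist}(z,u):\psi(u)\neq0\}$. We write $\psi_n\to z$ if $\psi_n\in\Psi(z)$ and the radii tend to zero. By the Cauchy-Schwarz inequality, this implies
$$\mu(|\psi_n|)^2=o(\mu(\psi_n^2)). \tag{2.4}$$
The system is *countable* if there are Borel functions $\psi^1(z,u),\psi^2(z,u),\dots$, with radii Borel in $z$, such that $\Psi(z)$ consists of those $\psi^i(z,\cdot)$ that are not $\mu$-null.

Put $M_\psi\varphi=\mu(\psi^2\varphi)/\mu(\psi^2)$. The system *differentiates* $\varphi$ if, for $\mu$-almost every $z$, $M_{\psi_n}\varphi\to\varphi(z)$ whenever $\psi_n\to z$. It *whitens* $\{Z_i\}$ if, for $\mu$-almost every $z$,
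$$\{n\mu(\psi_n^2)\}^{-1/2}\sum_{i=1}^n\{\psi_n(Z_i)-\mu(\psi_n)\}\xrightarrow{D}N(0,1) \tag{2.5}$$
whenever $\psi_n\to z$ and $n\mu(\psi_n^2)\to\infty$.

## 3 Assumptions and the Main Results

Below, $C$ and $c$ are positive constants that may vary between occurrences. We use the following conditions.

(A1) $K$ and $\Lambda$ are bounded symmetric densities, vanish outside $[-1,1]$, and are bounded away from zero on $[-1/2,1/2]$.

(A2) $f(\cdot,\cdot)$ is bounded, and is continuous at almost every point.

(A3) There are no ties: $P(Z_0=Z_k)=0$ for all $k\ge1$.

(A4) The pairs $(Z_0,Z_k)$, $k\ge1$, have uniformly bounded densities.

**Remark 3.1** Condition (A4) is a global version of the usual assumption on pairs. The only positive result that uses it is Theorem 3.3(2). Condition (A3) is much weaker. For example, it allows $Y_i=X_{i+1}$, where $(Z_0,Z_1)$ has no density.

Let $R:[0,\infty)\to[0,\infty)$ be nonincreasing, with $R(1)>0$ and $R(t)\to0$. Let $\mathcal P_R$ be the class of stationary sequences with marginal $\mu$ that satisfy (A3) and, for some $C$,
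$$\sum_{k>t}\alpha(k)\le CR(t/C),\qquad t\ge0 .$$
Let $\mathcal F_R$ be the class of Borel functions $\varphi$ such that, for some $C$,
$$\mu\big((|\varphi|-t)_+\big)\le CR(t/C),\qquad t\ge0 .$$
It is a linear space of integrable functions and contains the bounded ones.

**Theorem 3.1** *If a kernel system differentiates every function in $\mathcal F_R$, then it whitens every sequence in $\mathcal P_R$. For a countable system the converse also holds.*

**Remark 3.2** Thus $m$-dependence corresponds to bounded functions, the rate $O(k^{-\lambda})$ with $\lambda>1$ to weak $L^\lambda$, and summable coefficients to $L^1$. The theorem also covers functional data. Preiss (1981) found a Gaussian measure on a Hilbert space for which balls do not differentiate all bounded functions. For that marginal, indicators of balls fail to whiten some $m$-dependent sequence without ties.

For the RNW estimator the conclusion of interest is
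$$(nh_nb_n)^{1/2}\{\widehat f(y|x)-f_n(y|x)\}\xrightarrow{D}N\Big(0,\frac{f(y|x)\Delta_{02}\nabla_{02}}{g(x)}\Big). \tag{3.1}$$
Two of the counterexamples have bandwidths of any prescribed polynomial order, in the sense that
$$h_nb_n=n^{-\theta},\qquad 1/\log n\le h_n/b_n\le\log n\quad(n\ge3). \tag{3.2}$$

**Theorem 3.2** *Suppose that (A1) holds.*

*(1) Assume (A2), (A3) and $\sum_k\alpha(k)\log k<\infty$. Then, for $\mu$-almost every $(x,y)$, (3.1) holds for all admissible sequences with $s_n=0$.*

*(2) Let $0<\theta<1$. Let $a(k)>0$ be summable, with $ka(k)$ nonincreasing and $\sum_ka(k)\log k=\infty$. There is a stationary sequence, uniform on $[0,1]^2$, with (A3) and $\alpha(k)=O(a(k))$, for which (3.1) fails at almost every point of the square along one admissible sequence satisfying $s_n=0$ and (3.2).*

**Theorem 3.3** *Suppose that (A1) holds.*

*(1) Let $0<\theta<1$. There is an $m$-dependent stationary sequence, uniform on $[0,1]^2$, with (A3), for which (3.1) fails at almost every point of the square along one admissible sequence satisfying (3.2). The integer $m$ depends only on the kernels.*

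*(2) Assume (A2), (A4) and $\alpha(k)=O(k^{-\lambda})$ with $\lambda>4/3$. Then, for $\mu$-almost every $(x,y)$, (3.1) holds for all admissible sequences.*

*(3) There is a stationary sequence, uniform on $[0,1]^2$, with (A4) and $\alpha(k)=O(k^{-4/3})$, for which (3.1) fails at almost every point of the square along one admissible sequence.*

**Remark 3.3** Unlike the theorem of Wang and Xiong (2017), the positive statements say nothing about a point fixed in advance. Their null set is the same for all admissible sequences, so bandwidths and slope may depend on the point. In the counterexamples $f_n(y|x)=f(y|x)=1$ for large $n$, so bias plays no part. The shapes of their windows oscillate with $n$. Those in Theorem 3.3(3) are very thin and shrink slowly, and we do not claim that $4/3$ is the threshold for each particular bandwidth order.

## 4 Proof

We begin with five lemmas. For complex variables, $\operatorname{Cov}(U,V)$ means $EUV-EU\,EV$.

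**Lemma 4.1** *Let $\alpha=\alpha(\mathcal A,\mathcal B)$. There are an $\mathcal A$-measurable $\xi$ and a $\mathcal B$-measurable $\xi'$, with values in $[0,1]$ and means at most $8\alpha$, such that*
$$|\operatorname{Cov}(U,V)|\le30\,\big(E\xi|U|^2\;E\xi'|V|^2\big)^{1/2}$$
*for all bounded complex $\mathcal A$-measurable $U$ and $\mathcal B$-measurable $V$.*

**Remark 4.1** With the coefficient of absolute regularity in place of $\alpha$, this is due to Delyon (1990). Grothendieck's inequality has been used before for covariances of Hilbert-valued mixing variables, see Dehling and Philipp (1982). We use its factorization form, and then make the weights bounded.

**Proof** First let $\mathcal A,\mathcal B$ be finite and $U,V$ real. We have $|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$. Apply Lemma 5.1 to the atoms of positive probability. It gives nonnegative $\zeta,\zeta'$, measurable for $\mathcal A,\mathcal B$ and with means $8\alpha$, such that
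$$|\operatorname{Cov}(U,V)|\le(E\zeta U^2\,E\zeta'V^2)^{1/2}. \tag{4.1}$$
The events $H=\{\zeta>1\}$ and $H'=\{\zeta'>1\}$ have probability at most $8\alpha$. Put
$$3\xi=\min(\zeta,1)+P(H'|\mathcal A)+P(H'),\qquad 3\xi'=\min(\zeta',1)+P(H|\mathcal B)+P(H),$$
and $N=(E\xi U^2\,E\xi'V^2)^{1/2}$. By (4.1), $|\operatorname{Cov}(U1_{H^c},V1_{H'^c})|\le3N$. By the Cauchy-Schwarz inequality,
$$|\operatorname{Cov}(U1_H,V)|\le(E1_HU^2)^{1/2}\big\{(E[P(H|\mathcal B)V^2])^{1/2}+(P(H)EV^2)^{1/2}\big\}\le6N.$$
In the same way, $|\operatorname{Cov}(U1_{H^c},V1_{H'})|\le6N$. Hence $|\operatorname{Cov}(U,V)|\le15N$.

In general, apply this to the directed set of pairs of finite sub-$\sigma$-fields. Take a weak-star cluster point of $(\xi,\xi')$ in $L^\infty(\mathcal A)\times L^\infty(\mathcal B)$. The bounds pass to the limit for simple $U,V$, and extend to bounded ones by approximation. Separating real and imaginary parts doubles the constant. ∎

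For bounded functions $u,v\ge0$, let $\gamma_k(u,v)$ be the supremum of $|\operatorname{Cov}(U,V)|$ over $\sigma(Z_i,i\le0)$-measurable $U$ and $\sigma(Z_k)$-measurable $V$ with $|U|\le u(Z_0)$ and $|V|\le v(Z_k)$. Clearly
$$\gamma_k(u,v)\le E[u(Z_0)v(Z_k)]+\mu(u)\mu(v). \tag{4.2}$$

**Lemma 4.2** *There are Borel functions $\omega_k:S\to[0,1]$ with $\mu(\omega_k)\le8\alpha(k)$ and*
$$\gamma_k(u,v)\le60\{\mu(\omega_ku^2)\mu(\omega_kv^2)\}^{1/2}. \tag{4.3}$$
*For bounded real $\psi$, real $t$ and $S_n=\sum_{i=1}^n\psi(Z_i)$,*
$$\operatorname{Var}S_n\le n\mu\Big(\psi^2\Big\{1+120\sum_k\omega_k\Big\}\Big), \tag{4.4}$$
$$\big|Ee^{\mathrm itS_n}-(Ee^{\mathrm it\psi(Z_1)})^n\big|\le nt^2\sum_{k\ge1}\gamma_k(|\psi|,|\psi|). \tag{4.5}$$

**Proof** Take $\xi,\xi'$ from Lemma 4.1 for $\sigma(Z_i,i\le0)$ and $\sigma(Z_k)$. Put $2\omega_k(z)=E[\xi|Z_0=z]+E[\xi'|Z_k=z]$. This gives (4.3), and then (4.4).

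For (4.5) we telescope as in the dependent Lindeberg method (see Bardet, Doukhan, Lang and Ragache (2008)). With $e_j=e^{\mathrm it\psi(Z_j)}$, the left side is at most
$$\sum_{j=2}^n|\operatorname{Cov}(e_1\cdots e_{j-1},e_j)|\le\sum_{1\le i<j\le n}\big|\operatorname{Cov}\big(e_1\cdots e_{i-1}(e_i-1),\,e_j-1\big)\big|.$$
Now use $|e_i-1|\le|t\psi(Z_i)|$. ∎

The next lemma reduces the RNW estimator to a kernel sum. Put
$$\psi_n(u,v)=\frac{K_n((u-x)/h)\,\Lambda(\{v-y-s(u-x)\}/b)}{2\|K\|_\infty\|\Lambda\|_\infty}.$$
Since $2K/3\le K_n\le2K$, there is $c_0>0$ depending only on the kernels such that
$$c_01_{B_{1/2}}\le\psi_n\le1_{B_1}. \tag{4.6}$$

**Lemma 4.3** *Assume (A1), (A2) and $\sum\alpha(k)<\infty$. For $\mu$-almost every $z=(x,y)$ and every admissible sequence, $\eta_n$ exists for large $n$, $\eta_n\to0$, $\mu(\psi_n^2)\asymp hb$, and (3.1) is equivalent to (2.5).*

**Proof** Let $\bar\varphi(x)=E[1+120\sum\omega_k(Z_0)\mid X_0=x]$. Take $x$ to be a Lebesgue point of $g$ and of $\bar\varphi g$, with $g(x)>0$. Let $f$ be continuous and positive at $z$. By (4.4), deterministic functions with $|\chi_n|\le C1_{[x-h,x+h]}$ satisfy
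$$\frac1{nh}\sum_{i=1}^n\chi_n(X_i)=\frac1hE\chi_n(X_1)+O_p((nh)^{-1/2}). \tag{4.7}$$

On $|\eta|\le1/(2\|K\|_\infty)$ consider
$$G(\eta)=\frac1hE\frac{v_1}{1+\eta v_1},\qquad \widehat G(\eta)=\frac1{nh}\sum_{i=1}^n\frac{v_i}{1+\eta v_i}.$$
We have $G(0)\to0$ and $-G'\ge4Ev_1^2/(9h)\ge c$. So $\eta_n$ exists and tends to zero. By (4.7), $\widehat G(\eta_n)=O_p((nh)^{-1/2})$, and $-\widehat G'\ge c$ with probability tending to one. Hence, with probability tending to one, $\widehat G$ has a root $\widehat\eta$, and $\widehat\eta=\eta_n+O_p((nh)^{-1/2})$.

The weights $p_i=\{n(1+\widehat\eta v_i)\}^{-1}$ satisfy the constraints and the Lagrange equations, so they are the maximizers. Thus
$$np_iK(u_i)=K_n(u_i)\{1+O_p((nh)^{-1/2})\}$$
uniformly in $i$. As Wang and Xiong (2017) observe, such a factor may be taken out of a sum of nonnegative terms. Using (4.7) for the denominator,
$$\widehat f(y|x)=\{1+O_p((nh)^{-1/2})\}T_n,\qquad T_n=\frac{\sum_iK_n(u_i)\Lambda_i}{nEK_n(u_1)}.$$
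Here $T_n\ge0$ and $ET_n=f_n(y|x)=O(1)$. Since $b\to0$, it follows that $\widehat f(y|x)-T_n=o_p((nhb)^{-1/2})$. Finally,
$$EK_n(u_1)\sim hg(x),\qquad E[K_n^2(u_1)\Lambda_1^2]\sim(h/b)f(z)\Delta_{02}\nabla_{02}.$$
Slutsky's theorem completes the proof. ∎

All the counterexamples come from one construction. As in the examples of Doukhan, Massart and Rio (1994), the process occasionally lingers in one place.

Let $E_1,E_2,\dots$ be disjoint Borel sets, each divided into finitely many *cells* of positive measure. Let $0<q_j\le\mu(E_j)$, and let $L_j\ge1$ be integers. Independently for each time $i$ and each $j$, start a Poisson number of *clusters of type $j$*, with mean $q_j/L_j$. Each covers the times $i,\dots,i+L_j-1$ and carries an independent *mark*. The mark is $S$ with probability $1/2$, and is the cell $Q\subset E_j$ with probability $\mu(Q|E_j)/2$.

Assign a time to a cluster of type $j$ if that cluster covers it and no other cluster of type at most $j$ does. A time is assigned to type $j$ with probability
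$$\pi_j=q_je^{-(q_1+\dots+q_j)}\in[q_j/e,\,q_j],$$
and is unassigned with probability $\pi_0\ge1/e$. Given the clusters and marks, draw the $Z_i$ independently. At an assigned time use $\mu$ conditioned on the mark. At an unassigned time use
$$\nu=\pi_0^{-1}\Big\{\mu-\tfrac12\sum_{j\ge1}\pi_j\big(\mu+\mu(\cdot|E_j)\big)\Big\}.$$
This is a probability with $0\le\nu\le e\mu$. The resulting *cluster sequence* is stationary, has marginal $\mu$, and satisfies (A3). Put
$$D_j(\psi)=\sum_{\text{cells }Q\subset E_j}\mu(Q|E_j)\{\mu(\psi|Q)-\mu(\psi)\}^2,\qquad L_j^*=\max_{l\le j}L_l.$$

**Lemma 4.4** *The cluster sequence has the following properties.*

*(1) $\alpha(k)\le3\sum_{j:L_j>k}q_j$.*

*(2) If each $E_j$ is a single cell, then every pair $(Z_0,Z_k)$ has a density at most $C+\sup_jq_j/\mu(E_j)^2$ with respect to $\mu\otimes\mu$.*

*(3) Let $|\psi_n|\le1$. Suppose that, along a subsequence, there are finite sets $J_n$ with*
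$$\sum_{j\in J_n}q_jL_jD_j(\psi_n)\ge576\,\mu(\psi_n^2), \tag{4.8}$$
$$\max_{j\in J_n}\frac{L_j^2}{n\mu(\psi_n^2)}\to0,\qquad\sum_{j\in J_n}\frac{L_j^*}{nq_j}\to0. \tag{4.9}$$
*Then (2.5) fails.*

**Proof** (1) Deleting the clusters that cover both $0$ and $k$ makes the past and the future independent. The probability that there is such a cluster is at most $\sum_{L_j>k}q_j$.

(2) The two times are assigned to distinct clusters of types $j,l$ with probability at most $q_jq_l$. These cases, together with those where a time is unassigned, contribute at most $(1+e)^2$ to the density. A common cluster contributes at most $\sum_jq_j\{1+1_{E_j\times E_j}/\mu(E_j)^2\}$.

(3) Let $t=\{n\mu(\psi_n^2)\}^{-1/2}$, and condition on the types and positions of all clusters, but not on their marks. The contributions of distinct clusters and of the unassigned times to $S_n=\sum_{i=1}^n\psi_n(Z_i)$ are then independent.

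Let $W$ be the contribution of a cluster of type $j\in J_n$ to which $N$ times in $[1,n]$ are assigned. Conditioning further on its mark shows that $\operatorname{Var}W\ge N^2D_j(\psi_n)/4$. For large $n$, an independent copy $W'$ satisfies $t|W-W'|\le1$. Hence
$$|Ee^{\mathrm itW}|^2=E\cos t(W-W')\le1-\tfrac23t^2\operatorname{Var}W,$$
and so $|Ee^{\mathrm itW}|\le\exp\{-t^2N^2D_j(\psi_n)/12\}$.

Unconditionally, the number of times in $[1,n]$ assigned to type $j$ has mean at least $nq_j/e$ and variance at most $2nL_j^*q_j$. The number of clusters of type $j$ meeting $[1,n]$ is Poisson with mean at most $2nq_j/L_j$. By Chebyshev's inequality, outside an event of probability $CL_j^*/(nq_j)$, the first number is at least $nq_j/4$ and the second at most $3nq_j/L_j$. The Cauchy-Schwarz inequality then gives $\sum N^2\ge nq_jL_j/48$, the sum being over clusters of type $j$.

By (4.8) and (4.9), $|Ee^{\mathrm itS_n}|\le e^{-1}+o(1)$ along the subsequence. But (2.5) would give the limit $e^{-1/2}$. ∎

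**Lemma 4.5** *Under (A1) there is a constant $C_0$, depending only on the kernels, with the following property. For each $j$ let $E^j,H^j$ be bounded plane Borel sets of positive area, $L_j\ge1$ an integer and $0<\kappa_j\le1$. Let a finite list of shapes $(h,b,s)$ be given, with $|s|\le1$ and a common product $hb=A_j$. Suppose that each $z\in H^j$ has a listed shape with*
$$L_j\,|B_{1/4}(z;h,b,s)\cap E^j|\ge C_0A_j. \tag{4.10}$$
*Put $e_j=\kappa_j|E^j|/|H^j|$, and assume that $\sum\kappa_j=\infty$, $\sum e_j\le1/4$ and $\sum L_je_j<\infty$.*

*Then, for $0<\theta<1$, there is a cluster sequence, uniform on $[0,1]^2$, with $\alpha(k)\le3\sum_{L_j>k}e_j$, for which (3.1) fails almost everywhere in the square along one admissible sequence. That sequence satisfies (3.2), and its slopes are zero or listed slopes.*

**Proof** Let $\mu$ be uniform on the unit square. In a square of large side $m$, place $\lfloor\kappa_jm^2/|H^j|\rfloor$ independent translates of $(E^j,H^j)$, uniformly among those contained in the square. As $m\to\infty$, the expected fraction covered by the translates of $H^j$ tends to $1-e^{-\kappa_j}$. So for some $m$ and some placement this fraction is at least $\kappa_j/2$. The translates of $E^j$ cover a positive fraction at most $e_j$.

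Shrink this square by a factor $r_j=1/(mN_j)$ and tile $[0,1]^2$ with $N_j^2$ copies. Call the resulting sets $E_j^\circ$ and $H_j$, and put $q_j=\mu(E_j^\circ)/2$. Their areas do not depend on $N_j$. As $N_j\to\infty$, each becomes asymptotically independent of any fixed Borel set.

Starting at the first $n$ with $n^{-\theta}\le2r_j^2A_j$, take a block of consecutive integers, one for each listed shape. On this block use $(h_n,b_n,s_n)=(t_nh,t_nb,s)$ with $t_n^2A_j=n^{-\theta}$. Outside all blocks use $h_n=b_n=n^{-\theta/2}$ and $s_n=0$. Divide $E_j^\circ$, up to a null set, into cells whose diameter is at most $\min(h_n,b_n)/8$ throughout the block.

Choose $N_j$ inductively, so large that:

(a) $\mu(E_j^\circ\cap Q)\le2e_j\mu(Q)$ for every cell $Q$ of an earlier stage;

(b) $\mu(H_j\cap G)\ge\kappa_j\mu(G)/4$ for $G=\bigcap_{i\le l<j}H_l^c$ and every $i\le j$;

(c) block $j$ follows the earlier blocks, and on it (3.2) holds, $t_n\ge r_j$, $n^{1-\theta}\ge jL_j^2$ and $nq_j\ge jL_j^*$.

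Remove $\bigcup_{l>j}E_l^\circ$ from $E_j^\circ$ and from its cells. This gives disjoint sets $E_j$. By (a), each cell keeps at least half its area, so $q_j\le\mu(E_j)\le2q_j$. Form the cluster sequence. Lemma 4.4(1) gives the stated bound on $\alpha$, which is summable.

By (b) and $\sum\kappa_j=\infty$, almost every $z$ lies in infinitely many $H_j$. For each such $j$, (4.10) gives an $n$ in block $j$ with $L_j|B_{1/4}\cap E_j^\circ|\ge C_0h_nb_n/2$. Every original cell meeting $B_{1/4}$ lies in $B_{1/2}$, where $\psi_n\ge c_0$. Since $\mu(\psi_n)\to0$, for large $j$,
$$q_jL_jD_j(\psi_n)\ge\frac{c_0^2}{16}L_j|B_{1/4}\cap E_j^\circ|\ge\frac{c_0^2C_0}{32}h_nb_n\ge\frac{c_0^2C_0}{128}\mu(\psi_n^2).$$
Take $C_0=128\cdot576/c_0^2$. Then (4.8) holds with $J_n=\{j\}$, and (c) gives (4.9). Lemmas 4.4(3) and 4.3 complete the proof. ∎

**Proof of Theorem 3.1**

*Step 1. Differentiation implies whitening.* Let $\{Z_i\}\in\mathcal P_R$. By (A3), choose $\varepsilon_m>0$ with $\sum_{k\le m}P(\operatorname{dist}(Z_0,Z_k)\le\varepsilon_m)\le1/m$. Define
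$$\varphi_m(z)=\frac12\sum_{1\le|k|\le m}P\big(\operatorname{dist}(Z_0,Z_k)\le\varepsilon_m\mid Z_0=z\big)+60\sum_{k>m}\omega_k(z).$$
Since $0\le\omega_k\le1$, we have $(\sum_k\omega_k-t)_+\le\sum_{k>t}\omega_k$. Hence $\varphi_m\in\mathcal F_R$. Also $\mu(\varphi_m)\to0$, so $\liminf_m\varphi_m(z)=0$ almost everywhere by Fatou's lemma. Fix such a $z$ at which all the $\varphi_m$ are differentiated.

If $\psi\in\Psi(z)$ has radius at most $\varepsilon_m/2$, then
$$|\psi(Z_0)\psi(Z_k)|\le\tfrac12\{\psi^2(Z_0)+\psi^2(Z_k)\}1\{\operatorname{dist}(Z_0,Z_k)\le\varepsilon_m\}.$$
Use (4.2) for $k\le m$ and (4.3) for $k>m$ to obtain
$$\sum_k\gamma_k(|\psi|,|\psi|)\le\mu(\psi^2\varphi_m)+m\,\mu(|\psi|)^2 .$$
Let $\psi_n\to z$. By (2.4), the upper limit of $\sum_k\gamma_k(|\psi_n|,|\psi_n|)/\mu(\psi_n^2)$ is at most $\varphi_m(z)$ for every $m$. It is therefore zero.

By (4.5), the characteristic function of the sum in (2.5) differs by $o(1)$ from that for independent observations. When $n\mu(\psi_n^2)\to\infty$, Lindeberg's theorem applies to the latter, because $|\psi_n|\le1$. This proves (2.5).

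*Step 2. Locating a failure of differentiation.* Suppose that a countable system does not differentiate $\varphi_0\in\mathcal F_R$. Put $\varphi=1+|\varphi_0|$. By Lusin's theorem there are increasing compact sets $F_r$, with $F_0=\emptyset$ and $\mu(F_r)\to1$, on each of which $\varphi_0$ is continuous. For $z\in F_r$,
$$\limsup_{\psi\to z}|M_\psi\varphi_0-\varphi_0(z)|\le\varphi(z)\limsup_{\psi\to z}M_\psi(\varphi1_{F_r^c}).$$
So there are $\delta>0$ and a set $H$ of positive measure such that $\limsup_{\psi\to z}M_\psi(\varphi1_{F_r^c})>\delta$ for all $z\in H$ and all $r$.

We construct $0=r_0<r_1<\cdots$. Given $r_{l-1}$ and $z\in H$, let $\psi_{l,z}$ be the first member of $\Psi(z)$ with radius below $1/l$ and $M_\psi(\varphi1_{F_{r_{l-1}}^c})>\delta$. By monotone convergence, choose $r_l$ so that $G_l=F_{r_l}\setminus F_{r_{l-1}}$ satisfies
$$M_{\psi_{l,z}}(\varphi1_{G_l})>\delta \tag{4.11}$$
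for all $z\in H$ outside a set of measure at most $2^{-l}$.

*Step 3. A sequence that is not whitened.* Let $L=\lceil3000\varphi/\delta\rceil$. This function belongs to $\mathcal F_R$ and takes finitely many values on each $G_l$. Enumerate its level sets of positive measure within $G_l$ as $E_j$, $j\in J^l$. Let $L_j$ be its value on $E_j$, and put $q_j=\mu(E_j)$.

Take as cells the traces of a refining sequence of finite partitions that generates the Borel sets. For each bounded $\psi$, martingale convergence gives
$$\sum_{j\in J^l}q_jL_jD_j(\psi)\longrightarrow\int_{G_l}L\{\psi-\mu(\psi)\}^2d\mu\ \ge\ \tfrac12\int_{G_l}L\psi^2d\mu-\mu(L)\mu(\psi)^2 .$$
Fix the cells of stage $l$ so fine that, for $\psi=\psi_{l,z}$, the left side is at least half its limit, except for $z$ in a further set of measure at most $2^{-l}$. By (4.11), (2.4) and the Borel-Cantelli lemma, almost every $z\in H$ satisfies
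$$\sum_{j\in J^l}q_jL_jD_j(\psi_{l,z})\ge(750-o(1))\mu(\psi_{l,z}^2),\qquad l\to\infty .$$

For such $z$, set $\psi_n=\psi_{l,z}$ for $n_l\le n<n_{l+1}$. Choose $n_l$ increasing so fast that (4.9) holds with $J_n=J^l$. Then $\psi_n\to z$ and $n\mu(\psi_n^2)\to\infty$, but (2.5) fails by Lemma 4.4(3). Finally, Lemma 4.4(1) gives $\sum_{k>t}\alpha(k)\le3\mu((L-t)_+)$. So the cluster sequence belongs to $\mathcal P_R$. ∎

**Proof of Theorem 3.2**

*Step 1. Part (1).* Take $R(t)=\sum_{k>t}\alpha(k)+1\{t\le1\}$. Then $\int_1^\infty R(t)t^{-1}dt<\infty$. For $u\ge1$,
$$\int_1^\infty(u-t)_+t^{-1}dt=u\log u-u+1 .$$
So each $\varphi\in\mathcal F_R$ has $\mu(|\varphi|\log^+|\varphi|)<\infty$. As $f$ is bounded, Lemma 5.2 applies to $\varphi f$ and to $f$. Thus, for almost every $z$ and for $s=0$,
$$\int_{B_1}|\varphi-\varphi(z)|\,f=o(hb)\qquad(h,b\to0).$$
Let $\Psi(z)$ consist of all Borel functions that are not $\mu$-null and satisfy (4.6) for some $h,b$, with $s=0$. Where $f$ is continuous and positive, $\mu(\psi^2)\ge chb$ for small windows. Hence this system differentiates $\mathcal F_R$. Theorem 3.1 and Lemma 4.3 give (3.1).

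*Step 2. Part (2).* We use the staircase of Bohr and Saks (see Saks (1935)). Fix $j_0$ with $2^{j_0}\ge16C_0$. For large $j$ put $u=j-j_0$, $L_j=2^j$ and
$$E^j=[0,1]^2,\qquad H^j=\bigcup_{i=0}^u[0,2^i]\times[0,2^{u-i}],\qquad |H^j|=(u+2)2^{u-1}.$$
The shapes are $(4\cdot2^i,4\cdot2^{u-i},0)$, so $A_j=16\cdot2^u$. If $z$ is in the $i$th rectangle, then $B_{1/4}\supset E^j$ for the $i$th shape. This gives (4.10).

Take $\kappa_j=a(2^j)|H^j|\asymp j2^ja(2^j)$, so that $e_j=a(2^j)$. The sequence $2^ja(2^j)$ is nonincreasing and summable. Hence $\kappa_j\to0$ and $\sum L_je_j<\infty$. Also $\sum\kappa_j=\infty$, because $\sum a(k)\log k=\infty$. After finitely many $j$ are discarded, Lemma 4.5 applies, and
$$\alpha(k)\le3\sum_{2^j>k}a(2^j)\le3ka(k)\sum_{2^j>k}2^{-j}\le6a(k).$$
This proves (2). ∎

**Proof of Theorem 3.3**

*Step 1. Part (1).* Take the $1\times w$ rectangles of Lemma 5.3 with $\varepsilon=2^{-j-3}$. After a rotation by a right angle if necessary, at least half of them have slope in $[-1,1]$. Keep these. Let $E^j$ be their union and $H^j$ the union of their translates, so $|H^j|\ge1/2$.

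Use the shapes $(16,8w,s)$, where $s$ runs over the slopes. If $z$ lies in a translate, the corresponding $B_{1/4}$ contains the original rectangle. Hence (4.10) holds with $L_j=\lceil128C_0\rceil$. Apply Lemma 4.5 with $\kappa_j=1$ and $e_j\le2^{-j-2}$. It gives $\alpha(k)=0$ for $k\ge\lceil128C_0\rceil$.

*Step 2. Part (2).* By Lemma 4.3, (4.5), (4.6) and Lindeberg's theorem, it is enough to prove, for almost every $z$, that
$$\sum_k\gamma_k(1_B,1_B)=o(|B|) \tag{4.12}$$
as a parallelogram $B\ni z$ shrinks to $z$. We may assume that its diameter is at most one.

For $T=1,2,4,\dots$ put
$$\Gamma_T(F,F')=\sum_{T\le k<2T}\gamma_k(1_F,1_{F'}),\qquad W=f\sum_{T\le k<2T}\omega_k .$$
Then $W\le CT$ and $\int W\le CT^{1-\lambda}$. The set function $\Gamma_T$ is subadditive in each argument. By (A4), (4.2) and (4.3),
$$\Gamma_T(F,F')\le C\min\Big\{T|F||F'|,\ \Big(\int_FW\int_{F'}W\Big)^{1/2}\Big\}. \tag{4.13}$$

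Let $T\ge2$. If $|B|\le T^{-2}$, the first bound gives $\Gamma_T(B,B)\le C|B|/T$. Suppose that $|B|>T^{-2}$. Divide the plane into $\{W\le T^{-2}\}$ and the $O(\log T)$ sets
$$E_\rho=\{\rho<W\le2\rho\},\qquad \rho=2^iT^{-2},\quad i\ge0.$$
These satisfy $\rho|E_\rho|\le CT^{1-\lambda}$. By the second bound in (4.13), the terms involving $\{W\le T^{-2}\}$ contribute at most $CT^{-1/2}|B|$. For the other terms, take the geometric mean of the two bounds with exponents $1/4$ and $3/4$. This yields
$$\Gamma_T(B,B)\le CT^{-1/2}|B|+C(\log T)^2\max_\rho T^{1/4}\rho^{3/4}|B\cap E_\rho|^{5/4}. \tag{4.14}$$

Enclose $B$ in the smallest rectangle with a side parallel to a diameter of $B$. Its area is at most $2|B|$ and its eccentricity is at most $1/|B|\le T^2$. With the notation of Lemma 5.4,
$$|B\cap E_\rho|\le2|B|\,\mathcal M_{T^2}1_{E_\rho}(z).$$
Fix $0<\varepsilon<3\lambda/4-1$. By that lemma and Chebyshev's inequality,
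$$\big|\{\mathcal M_{T^2}1_{E_\rho}>T^\varepsilon|E_\rho|^{1/2}\}\big|\le C(\log T)^CT^{-2\varepsilon}.$$
This is summable over $\rho$ and dyadic $T$. So, for almost every $z$ and all large $T$, uniformly in $B$ and $\rho$,
$$|B\cap E_\rho|^{5/4}\le2|B|T^\varepsilon|E_\rho|^{1/2}\,|E_\rho|^{1/4}.$$
Substitution in (4.14) gives
$$\sup_B\Gamma_T(B,B)/|B|\le CT^{-1/2}+C(\log T)^2T^{1-3\lambda/4+\varepsilon},$$
which is summable over dyadic $T$. For each fixed $T$, $\Gamma_T(B,B)/|B|\le CT|B|\to0$. Dominated convergence proves (4.12).

*Step 3. Part (3).* For $i=1,2,\dots$, list the points of $2^{-i}\mathbb Z^2\cap(0,1)^2$, each with the length $2^{1-i}$. Denote the combined list by $((x_j,y_j),\ell_j)$. Then $\ell_j\to0$, and every $(x,y)\in(0,1)^2$ satisfies
$$|y-y_j|\le|x-x_j|\le\ell_j \tag{4.15}$$
for infinitely many $j$.

Let $Q_j\subset(0,1)^2$ be an axis-parallel square centered at $(x_j,y_j)$, of side $w_j\le\min(\ell_j,w_{j-1}/2)$, where $w_0=1$. Form the cluster sequence with single cells
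$$E_j=Q_j\setminus\bigcup_{l>j}Q_l,\qquad q_j=w_j^4,\qquad L_j=\lceil C_1\ell_j/w_j^3\rceil,$$
where $C_1$ is chosen below. Since $|E_j|\ge w_j^2/2$, Lemma 4.4(2) gives (A4). If $L_j>k$, then $w_j\le Ck^{-1/3}$. The $w_j$ decrease at least geometrically, so Lemma 4.4(1) gives $\alpha(k)=O(k^{-4/3})$.

At stage $j$ use the shapes $(4\ell_j,4w_j,s)$, where $s$ runs over a finite $(w_j/\ell_j)$-dense subset of $[-1,1]$. Go through all the shapes in order, holding each for a run of consecutive $n$. Begin stage $j$ only when $n\ell_jw_j\ge jL_j^2$ and $nq_j\ge jL_j^*$. The resulting sequence is admissible.

Under (4.15), one shape of stage $j$ has $Q_j\subset B_{1/2}$. For that shape and large $j$, (4.6) gives
$$q_jL_jD_j(\psi_n)\ge C_1c_0^2\ell_jw_j/4,\qquad \mu(\psi_n^2)\le64\ell_jw_j .$$
For large $C_1$, (4.8) and (4.9) hold along a subsequence with $J_n=\{j\}$. By Lemmas 4.4(3) and 4.3, (3.1) fails almost everywhere in the square. ∎

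## 5 Appendix

**Lemma 5.1** (Grothendieck; see Pisier (2012, Section 2)) *Let $I,J$ be finite sets, and let $\Phi$ be a real bilinear form on $\mathbb R^I\times\mathbb R^J$ with $|\Phi(u,v)|\le\|u\|_\infty\|v\|_\infty$. There are probabilities $\nu$ on $I$ and $\nu'$ on $J$ such that $|\Phi(u,v)|\le2\{\nu(u^2)\nu'(v^2)\}^{1/2}$ for all $u,v$.*

**Lemma 5.2** (Jessen, Marcinkiewicz and Zygmund (1935)) *Let $|F|\log^+|F|$ be locally integrable on $\mathbb R^2$. For almost every $z$, $|B|^{-1}\int_B|F-F(z)|\to0$ as the diameter of the axis-parallel rectangle $B\ni z$ tends to zero.*

**Lemma 5.3** (Besicovitch; see Stein (1993, Chapter X, Theorem 1)) *For every $\varepsilon>0$ there are $w=2^{-N}$ and $2^N$ rectangles with sides $1$ and $w$ whose union has area less than $\varepsilon$, and whose translates by two units along their long sides are pairwise disjoint.*

**Lemma 5.4** (Córdoba (1977)) *For $N\ge2$, let $\mathcal M_NF(z)$ be the supremum of the averages of $|F|$ over rectangles containing $z$, of any size and direction, whose ratio of sides is at most $N$. Then $\|\mathcal M_NF\|_2\le C(\log N)^C\|F\|_2$, with absolute constants.*
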